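# A real-valued skeleton and optimal scale-sensitive bounds for classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification when the regression function is known to belong to a class $\mathcal F$. Horváth and Lugosi bounded the sample size needed for excess error $\epsilon$ in terms of a scale-sensitive dimension of $\mathcal F$. We give a randomized rule which removes the squared logarithm from their bound. It also needs the dimension only at a scale of order $\epsilon/(L^*+\epsilon)$ instead of $\epsilon$, where $L^*$ is the Bayes risk. The bound follows from an oracle inequality valid for all distributions. For every convex $\mathcal F$ it determines the minimax expected excess error up to universal constants. This remains true under a constraint on $L^*$ if the members of $\mathcal F$ vanish at a common point. The main tool is a new kind of skeleton: any class of partial classifiers of VC dimension $d\ge1$ on $n$ points has a $[-1,1]$-valued extension with Rademacher average $O(\sqrt{dn})$.

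## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$. Write $\mu$ for the law of $X$ and $\eta^*(x)=\mathbf P\{Y=1\mid X=x\}$ for the regression function. A classifier $g:\mathcal X\to\{-1,1\}$ has error $L(g)=\mathbf P\{g(X)\ne Y\}$, and the least possible error is $L^*=\mathbf E\min(\eta^*(X),1-\eta^*(X))$. We are given $n$ independent copies of $(X,Y)$ and a nonempty class $\mathcal F$ of functions $\mathcal X\to[0,1]$. We ask how small $L(g_n)-L^*$ can be made when $\eta^*\in\mathcal F$ and $\mu$ is arbitrary. Throughout, $C$ denotes universal constants, and all functions and events that occur are assumed measurable.

A *partial classifier* is a map $h:\mathcal X\to\{-1,0,1\}$, where $0$ means "undecided". A class of such maps shatters a finite set if it realizes every $\pm1$ pattern on it. Its VC dimension is the supremum of the sizes of shattered sets. For $0<\gamma<1/2$, put

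$$h_{\eta,\gamma}(x)=I_{\{\eta(x)\ge 1/2+\gamma\}}-I_{\{\eta(x)\le 1/2-\gamma\}},$$

and let $V_\gamma$ be the VC dimension of $\mathcal H_\gamma=\{h_{\eta,\gamma}:\eta\in\mathcal F\}$. The dimension $D_\gamma$ of Horváth and Lugosi [9] satisfies $V_\gamma\le D_\gamma\le V_{\gamma/2}$, directly from the definitions. Their two theorems combine to give [9, Corollary 2]: excess error $\epsilon$ is reached with probability $1-\delta$ from

$$n=O\left(\left(D_{\epsilon/80}\log^2\frac{D_{\epsilon/80}}{\epsilon}+\log\frac1\delta\right)\max\left(\frac{L^*}{\epsilon^2},\frac1\epsilon\right)\right)\tag{1}$$

observations.

Logarithms have since been removed in several neighboring problems. Mathiasen, Qian, and Zhivotovskiy [13] obtained the optimal bound at every noise level for ordinary VC classes. The classifiers induced by $\mathcal F$, however, often have infinite VC dimension. Alon, Hanneke, Moran, and Waknine [3] obtained optimal uniform convergence bounds in terms of the fat-shattering dimension, which may be infinite even when $V_\gamma=0$.

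Closest to our work is the theory of partial classifiers of Long [12] and Alon, Hanneke, Holzman, and Moran [2]. There Zou [18] recently proved the optimal agnostic sample size $O((d+\log(1/\delta))/\epsilon^2)$ for dimension $d$. In that theory every undecided point counts as an error. Comparing with $h_{\eta^*,\gamma}$ therefore leaves an excess of at least $\frac12\mathbf P\{|\eta^*(X)-1/2|<\gamma\}$, which need not be small for any $\gamma$.

In Section 2 we show that one can compete, at the optimal rate, with the *worst completion* of a partial classifier. This improves both the logarithm and the scale in (1). Section 3 presents the skeleton behind this result and a matching lower bound for convex classes. Sections 4–6 contain the proofs.

## 2 The classification rule and its performance

For a partial classifier $h$, let $\bar L(h)$ be the largest error of a classifier that agrees with $h$ wherever $h\neq0$. With $f=2\eta^*-1$,

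$$\bar L(h)=\mathbf E\,\bar\ell_h(X),\qquad \bar\ell_h=\tfrac12\left(1-hf+|f|I_{\{h=0\}}\right).$$

Note that $\bar L(h)\le\mathbf P\{h(X)\ne Y\}\le2\bar L(h)$. Undecided points cost little if their labels are nearly fair coins. In particular,

$$\bar L(h_{\eta^*,\gamma})-L^*=\mathbf E\left\{|f(X)|I_{\{|f(X)|<2\gamma\}}\right\}\le\frac{4\gamma}{1-2\gamma}L^*,\tag{2}$$

since $\min(\eta^*,1-\eta^*)>1/2-\gamma$ where $|f|<2\gamma$.

Our rule splits the data into eight parts. For each value of the dimension it first finds a classifier whose error is of the right order. It then finds a small region outside of which this classifier needs almost no correction, and inside the region it uses the skeleton of Section 3. The last part of the data selects the dimension. The details are in Section 4.

**Theorem 1** *For every $\mathcal F$ and $n$ there is a randomized rule $g_n$, depending only on $\mathcal F$ and $n$, with the following property. For every distribution of $(X,Y)$, every $\eta\in\mathcal F$, $0<\gamma<1/2$ and $0<\delta<1$, with probability at least $1-\delta$,*

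$$L(g_n)\le\bar L(h_{\eta,\gamma})+C\left(\sqrt{\bar L(h_{\eta,\gamma})\,\Delta_\gamma}+\Delta_\gamma\right),\qquad\text{where }\ \Delta_\gamma=\frac{V_\gamma+\log(e/\delta)}{n}.$$

Randomization is used only in training, and the output is an ordinary classifier.

**Corollary 1** *Let $\eta^*\in\mathcal F$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$L(g_n)-L^*\le C\inf_{0<\gamma<1/2}\left(\frac{\gamma L^*}{1-2\gamma}+\sqrt{L^*\Delta_\gamma}+\Delta_\gamma\right).\tag{3}$$

*Moreover, for $0<\epsilon\le1$ we have $\mathbf P\{L(g_n)-L^*>\epsilon\}\le\delta$ whenever*

$$n\ge C\left(V_\gamma+\log\frac e\delta\right)\max\left(\frac{L^*}{\epsilon^2},\frac1\epsilon\right),\qquad \gamma=\frac{\epsilon}{8L^*+4\epsilon}.\tag{4}$$

In (4) we have $\gamma\ge\epsilon/8$, so $V_\gamma\le D_{\epsilon/80}$. Thus (4) implies (1) without the squared logarithm. When $L^*$ is small, the larger scale can also save a power of $L^*$, as the example in Section 3 shows. The rule needs no knowledge of $L^*,\gamma,\epsilon$ or $\delta$.

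The authors of [9] point out that their estimate depends on the assumption $\eta^*\in\mathcal F$. Theorem 1 does not, and it remains informative for an inexact model because

$$\bar L(h_{\eta,\gamma})\le L^*+2\gamma+2\mathbf E|\eta(X)-\eta^*(X)|.$$

## 3 A real-valued skeleton

The skeleton of [9] is a finite empirical $\epsilon$-cover $\mathcal F_\epsilon$, and their Theorem 1 bounds the error through its size. That step is now easy to sharpen in expectation. Form the cover on the training points together with the test point, and apply the leave-one-out rule of [13] to the resulting classifiers. The expected excess error is at most

$$\epsilon+C\left(\sqrt{(L^*+\epsilon)K/n}+K/n\right),\qquad K=\mathbf E\log(2|\mathcal F_\epsilon|).$$

The obstacle is the size of the cover. For partial classifiers of dimension $d$, a cover with accuracy $\epsilon$ may need $\exp(\Omega(d\log^2(1/\epsilon)))$ elements [3, Theorem 2.4]. Direct chaining does not help, because successive approximations may differ at every undecided point. We therefore fill in the undecided points with real numbers and control the Rademacher average directly.

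Let $\sigma$ be uniform on $\{-1,1\}^n$.

**Theorem 2** *Let $d\ge1$ be an integer and let $H\subset\{-1,0,1\}^n$ be nonempty, with VC dimension at most $d$. There are vectors $g_h\in[-1,1]^n$, $h\in H$, such that $g_{h,i}=h_i$ whenever $h_i\ne0$, and*

$$\mathbf E\max_{h\in H}\langle g_h,\sigma\rangle\le C\sqrt{dn}.$$

For $d\le n$ the order is optimal, as one sees by repeating each of $d$ shattered points $\lfloor n/d\rfloor$ times. The choice $g_h=h$ fails: the class $\{0,1\}^n$ has dimension zero and Rademacher average $n/2$.

Zou [18] also uses real-valued approximations. He bounds the average in which each undecided coordinate contributes $-1$. Since $g_{h,i}\sigma_i\ge-1$, Theorem 2 implies his bound. His argument relies on this penalty, which is not available here.

Next we show that $V_\gamma$ determines the minimax error of convex classes. For $0<L\le1/2$, let

$$R_n(\mathcal F,L)=\inf_{g_n}\sup\,(\mathbf EL(g_n)-L^*).$$

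The infimum is over all rules, randomized or not, and the supremum is over all distributions with $\eta^*\in\mathcal F$ and $L^*\le L$. The value $L=1/2$ places no constraint on $L^*$.

**Theorem 3** *Let $\mathcal F$ be convex, $n\ge1$, and $0<L\le1/2$. If $L<1/2$, assume also that all members of $\mathcal F$ vanish at some common point $x_0$. Then $\Phi/128\le R_n(\mathcal F,L)\le C\Phi$, where*

$$\Phi=\min\left\{1,\ \inf_{0<\gamma<1/2}\left(\frac{\gamma L}{1-2\gamma}+\sqrt{\frac{LV_\gamma}{n}}+\frac{V_\gamma}{n}\right)\right\}.$$

**Example.** Let $\mathcal F$ consist of the functions $[0,1]^k\to[0,1]$ that vanish at the origin and are 1-Lipschitz in the maximum norm. Shattered points are $2\gamma$-separated. For $\gamma\le1/4$, any $2\gamma$-separated subset of $[3/4,1]^k$ is shattered. So $V_\gamma$ is of order $\gamma^{-k}$ in this range, and for $1/n\le L\le1/2$,

$$R_n(\mathcal F,L)\asymp L^{(k+1)/(k+2)}\,n^{-1/(k+2)},$$

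with constants depending only on $k$. The covering bound above, with the estimate $\log|\mathcal F_\epsilon|=O(\epsilon^{-k})$ of [9], gives at best $(L/n)^{1/(k+2)}$. This is larger by the factor $L^{-k/(k+2)}$. □

Our constants are large, and we make no claim of computational efficiency.

## 4 Proof of Theorem 1

We use Theorem 2, whose proof is in Section 5, and three known facts.

**(A)** If $B$ is binomial with parameters $m,p$, then each of the events $\pm(\sqrt{B/m}-\sqrt p)>\sqrt{u/m}$ has probability at most $e^{-u}$. This is Chernoff's bound, since the divergence between Bernoulli laws with means $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$.

**(B)** [7] If $K\subset\{-1,1\}^t$ has VC dimension at most $s$, then the edges of the cube with both ends in $K$ can be oriented so that all out-degrees are at most $s$.

**(C)** [13, Theorem 1] For every class of ordinary classifiers of VC dimension $s\ge1$ there is a rule with the following property. If the least error in the class is $L_0$, then from $m$ observations, with probability at least $1-\delta$, the rule has error at most $L_0+C(\sqrt{L_0\Delta}+\Delta)$, where $\Delta=(s+\log(e/\delta))/m$. We need only $s=1$.

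In the lemmas, $d\ge1$ is an integer and $\mathcal H$ is a nonempty class of partial classifiers of VC dimension at most $d$. The loss of a prediction $p\in[-1,1]$ is $(1-pY)/2$, and $L(p)$ denotes the expected loss of a function $p:\mathcal X\to[-1,1]$.

A *symmetric predictor* maps a labeled sample, regardless of its order, to such a function. Given $2k$ observations, let $p_t$ be its output on the first $t-1$. Let $\Lambda_t$ be its average leave-one-out loss on the first $t$, and put $\bar p=\frac1k\sum_{t=k+1}^{2k}p_t$. The first lemma is the averaging argument of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [1]; see also [13].

**Lemma 1** *For $0<\lambda\le1$, with probability at least $1-2e^{-d}$,*

$$L(\bar p)\le\frac{e^\lambda}{k}\sum_{t=k+1}^{2k}\Lambda_t+\frac{4d}{\lambda k}.$$

**Proof.** Let $\xi_t=(1-Y_tp_t(X_t))/2$. Given the first $t-1$ observations, its mean is $L(p_t)$. Let $\mathcal G_t$ be generated by the unordered first $t$ observations and by the sequence of later ones. Then $\mathcal G_t\subset\mathcal G_{t-1}$, the variable $\xi_t$ is $\mathcal G_{t-1}$-measurable, and $\mathbf E\{\xi_t\mid\mathcal G_t\}=\Lambda_t$.

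For $\xi\in[0,1]$ and real $c$ we have $\mathbf Ee^{c\xi}\le\exp((e^c-1)\mathbf E\xi)$. Iterate this forward with $c=-\lambda$ and backward with $c=\lambda$. By Markov's inequality, with probability at least $1-2e^{-d}$,

$$(1-e^{-\lambda})\sum_tL(p_t)\le\lambda\sum_t\xi_t+d\le(e^\lambda-1)\sum_t\Lambda_t+2d.$$

Divide by $k(1-e^{-\lambda})\ge k\lambda/2$. □

The next lemma adapts Long's orientation of the whole cube [11].

**Lemma 2** *From $N\ge1$ observations one can construct a classifier $g$ such that, for each $h\in\mathcal H$, with probability at least $1-3e^{-d}$,*

$$L(g)\le C\left(\mathbf P\{h(X)\ne Y\}+d/N\right).$$

**Proof.** We may assume $N\ge2$. Fix $x_1,\dots,x_t$. For $y\in\{-1,1\}^t$, let $\rho(y)=\min_{h\in\mathcal H}|\{i:h(x_i)\ne y_i\}|$, and put $K_j=\{y:\rho(y)\le j\}$.

Suppose $K_j$ shatters $s$ coordinates. A pattern on them is determined by a set of at most $j$ mismatches, its values there, and a zero-free pattern of $\mathcal H$ on the rest. By Sauer's lemma and the inequality $\binom s{\le j}\le4^j(5/4)^s$,

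$$2^s\le\binom{s}{\le j}2^j\binom{s}{\le d}\le8^{j+d}(25/16)^s.$$

Hence $s\le9(j+d)$.

Orient each edge of the cube as (B) does in the first $K_j$ that contains both its ends. Edges at $y$ use only $j\in\{\rho(y),\rho(y)+1\}$, so $y$ has out-degree at most $27(d+\rho(y))$. Predict a missing label by the head of the corresponding edge, and average over the orderings of the points. This is a symmetric predictor with total leave-one-out loss at most $27(d+\rho(y))$.

Take $k=\lfloor N/2\rfloor$. By (A), with probability at least $1-e^{-d}$, $h$ has at most $4k\mathbf P\{h(X)\ne Y\}+2d$ mismatches on the $2k$ observations. Apply Lemma 1 with $\lambda=1$ and let $g$ be the sign of $\bar p$. Then $L(g)\le2L(\bar p)$. □

Now we use the skeleton. The leave-one-out formula below is of the kind used in [18].

**Lemma 3** *From $N\ge1$ observations one can construct $p:\mathcal X\to[-1,1]$ such that, for each $h\in\mathcal H$, with probability at least $1-4e^{-d}$,*

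$$L(p)\le\bar L(h)+C\sqrt{d/N}.$$

**Proof.** We may assume $k=\lfloor N/2\rfloor\ge d$. Apply Theorem 2 to the restriction of $\mathcal H$ to $x_1,\dots,x_t$. The families $(g_h)$ satisfying its conclusion form a compact convex set. Take the one of least Euclidean norm, so that the choice commutes with permutations of the points.

Put $\phi(y)=\max_h\langle g_h,y\rangle$ on $\{-1,1\}^t$, and extend $\phi$ multilinearly to $[-1,1]^t$. Then $|\partial_i\phi|\le1$ and $\phi(0)\le C\sqrt{dt}$. Predict $y_i$ by

$$\hat y_i=\int_0^1(\partial_i\phi)(sy)\,ds\in[-1,1],$$

which does not depend on $y_i$. This defines a symmetric predictor, and $\sum_iy_i\hat y_i=\phi(y)-\phi(0)$.

Fix $h$, and let $g^t$ be its extension on $X_1,\dots,X_t$. We obtain

$$\sum_{t=k+1}^{2k}(1-2\Lambda_t)\ge\sum_{t=k+1}^{2k}\frac1t\sum_{i\le t}g^t_iY_i-C\sqrt{dk}.$$

In the double sum, the coefficient of each $Y_i$ lies in $[-1,1]$ and depends only on the $X$'s. By Hoeffding's inequality given the $X$'s, we may replace every $Y_i$ by $f(X_i)$ at a cost of $2\sqrt{dk}$, except with probability $e^{-d}$.

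Next, $g^t_if(X_i)\ge1-2\bar\ell_h(X_i)$. This leaves a sum of the i.i.d. variables $1-2\bar\ell_h(X_i)$ with fixed weights in $[0,1]$ adding up to $k$. By Hoeffding's inequality again, it is at least $k(1-2\bar L(h))-2\sqrt{dk}$, except with probability $e^{-d}$. Hence $\frac1k\sum_t\Lambda_t\le\bar L(h)+C\sqrt{d/k}$. Apply Lemma 1 with $\lambda=\sqrt{d/k}$. □

To gain the factor $\sqrt{\bar L(h)}$, we apply Lemma 3 only on a small region. The idea of isolating such a region appears in Hanneke, Larsen, and Zhivotovskiy [6]. Our region is a weight function $r$, found by multiplicative updates in the manner of [5].

**Lemma 4** *Let $S_1,\dots,S_M\subset\mathcal X$ have positive weights $w_j$ with sum one. From $m$ observations one can construct $r:\mathcal X\to[0,1]$ such that, for each $j$, with probability at least $1-2e^{-d}$,*

$$\mathbf E\,r(X)\le8\mathbf P\{Y=1\}+\frac{14d}m,\qquad \mathbf E\{(1-r(X))I_{S_j}(X)Y\}\le\frac{2(\log(2/w_j)+d)}m .$$

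*The expectations are over a new pair $(X,Y)$.*

**Proof.** Put $w_0=1$, $\chi(1)=1$ and $\chi(-1)=-1/3$. Start with $a_j=w_j$ for $0\le j\le M$. At time $t$ let

$$a(x)=\sum_{j\ge1}a_jI_{S_j}(x),\qquad r_t(x)=\frac{2a(x)}{2a(x)+a_0}.$$

Then multiply each $a_j$ by $1+\xi_{t,j}$, where

$$\xi_{t,0}=-\tfrac12r_t(X_t)\chi(Y_t),\qquad \xi_{t,j}=(1-r_t(X_t))I_{S_j}(X_t)\chi(Y_t)\quad(j\ge1).$$

The $a_j$ stay positive. Their sum stays equal to $2$, because $(1-r_t)a=r_ta_0/2$. Thus $\sum_t\log(1+\xi_{t,j})\le\log(2/w_j)$.

Let $\mathbf E_t$ denote expectation given the first $t-1$ observations. We have $\mathbf E_t\frac1{1+\xi}\le\exp(-\mathbf E_t\frac\xi{1+\xi})$. Iterating and applying Markov's inequality gives, for each $j\ge0$, with probability at least $1-e^{-d}$,

$$\sum_{t=1}^m\mathbf E_t\frac{\xi_{t,j}}{1+\xi_{t,j}}\le\log\frac2{w_j}+d.$$

Checking the two values of $Y_t$ shows that

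$$\frac{\xi_{t,0}}{1+\xi_{t,0}}\ge\frac{r_t(X_t)-8I_{\{Y_t=1\}}}7,\qquad\frac{\xi_{t,j}}{1+\xi_{t,j}}\ge\frac{(1-r_t(X_t))I_{S_j}(X_t)Y_t}2\quad(j\ge1).$$

Take $r=\frac1m\sum_tr_t$. □

In the next proof the sets $S_j$ come from trying all labelings of a small sample, as in Hopkins, Kane, Lovett, and Mahajan [8]. Doing this in two rounds avoids a logarithm.

**Lemma 5** *From $7m$ observations and auxiliary randomness one can construct a classifier $g$ such that, for each $h\in\mathcal H$, with probability at least $1-Ce^{-d}$,*

$$\sqrt{L(g)}\le\sqrt{\bar L(h)}+C\sqrt{d/m}.$$

**Proof.** We may assume $d\le m$. Split the data into seven blocks of size $m$. Fix $h$, which enters the analysis but not the construction. Each of the boundedly many estimates below fails with probability at most $Ce^{-d}$, given the earlier blocks and estimates. We work on the event that none fails.

*Step 1: a preliminary classifier.* Apply Lemma 2 to the first block to obtain $g_0$. Let $\hat L$ be its empirical error on the second block, and put $q=(\sqrt{\hat L}+\sqrt{d/m})^2\in[d/m,4]$. By (A) and Lemma 2,

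$$L(g_0)\le q\le C(\bar L(h)+d/m).\tag{5}$$

Multiplying the labels and all classifiers by $-g_0(x)$ changes neither losses nor dimension, so we may assume $g_0\equiv-1$. In Steps 2–4 we analyze only the case $\bar L(h)\le L(g_0)$; Step 5 covers the other case. We then have

$$\mathbf P\{Y=1\}\le q,\qquad\mathbf P\{h(X)\ne-1\}\le q+2\bar L(h)\le3q.$$

Put $\epsilon=\sqrt{qd/m}$ and $k=\lceil d/\epsilon\rceil$. Then

$$d/m\le\epsilon\le q,\qquad k\le m,\qquad d/k\le\epsilon,\qquad kq\le5m\epsilon.$$

Adjoin to $\mathcal X$ a dummy point $\partial$ at which all members of $\mathcal H$ equal $1$. This does not change the dimension.

*Step 2: the first round.* Take $k$ observations from the third block. Mark each independently with probability $\lambda=\epsilon/(2q)\le1/2$, and let $P=\{i\le k:Y_i=1\}$. For each $T\subset P$, form the sample whose $i$th term is

- $(X_i,-1)$, if $i$ is marked;
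- $(X_i,1)$, if $i$ is unmarked and $i\in T$;
- $(\partial,1)$, otherwise.

Run the rule of Lemma 2 on this sample, and let $R_T\subset\mathcal X$ be the set where its output equals $1$.

For $T^*=\{i\in P:h(X_i)=1\}$ the sample is i.i.d., from a law under which $h$ differs from the label with probability at most $3q\lambda=3\epsilon/2$. So $R=R_{T^*}$ satisfies

$$\lambda\mu(R)+(1-\lambda)\mathbf P\{Y=h(X)=1,\ X\notin R\}\le C\epsilon.\tag{6}$$

In particular, $\mu(R)\le Cq$. Also $|P|\le Cm\epsilon$ by (A).

*Step 3: the second round.* Take $k$ points from the fourth block, and let $J_T=\{i\le k:X_i\in R_T\}$. For each $v\in\{-1,0,1\}^{J_T}$, form the sample whose $i$th term is $(X_i,v_i)$ if $i\in J_T$ and $v_i\ne0$, and $(\partial,1)$ otherwise. Run the rule of Lemma 2, and let $S_{T,v}$ be the part of $R_T$ where the output equals $1$. Give this set weight $2^{-|P|}3^{-|J_T|}$. The weights add up to one.

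Let $S$ be the set obtained from $T=T^*$ and $v_i=h(X_i)$, and let $w$ be its weight. The corresponding sample is i.i.d. and is labeled by $h$ without error. Moreover, $|J_{T^*}|\le Cm\epsilon$ by (A). Lemma 2 and (6) give

$$\mathbf P\{Y=h(X)=1,\ X\notin S\}\le C\epsilon,\qquad\mu(S\cap\{h=-1\})\le C\epsilon,\qquad\log\frac1w\le Cm\epsilon.\tag{7}$$

*Step 4: correction on a small region.* Apply Lemma 4 to the sets $S_{T,v}$ and the fifth block. It gives a function $r$ with

$$\bar r:=\mathbf E\,r(X)\le22q,\qquad\int(1-r)fI_S\,d\mu\le C\epsilon.$$

The conditional loss of $g_0$ is $\eta^*=(1+f)/2$. Checking the three values of $h$ shows that

$$\eta^*-\bar\ell_h=fI_{\{h=1\}}+\min(f,0)I_{\{h=0\}}\le fI_S+\eta^*I_{\{h=1\}\setminus S}+I_{\{h=-1\}\cap S}.$$

With (7), this yields

$$\int(1-r)(\eta^*-\bar\ell_h)\,d\mu\le C\epsilon.\tag{8}$$

Keep each observation of the sixth block independently with probability $r(X_i)$. Given their number $N$, the kept observations are i.i.d., with marginal $r\,d\mu/\bar r$ and regression function $\eta^*$. Apply Lemma 3 to them to obtain $p_1$, with $p_1=0$ if $N=0$. If $m\bar r\ge4d$, then $N\ge m\bar r/4$ by (A), and therefore

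$$\int r\left(\frac{1-p_1f}2-\bar\ell_h\right)d\mu\le C\sqrt{\bar rd/m}\le C\epsilon.\tag{9}$$

If $m\bar r<4d$, then (9) still holds, since its left side is at most $\bar r\le2\sqrt{\bar rd/m}$.

Put $p=rp_1-(1-r)$. Adding (8) and (9), and using (5), we get

$$L(p)\le\bar L(h)+C\epsilon\le\left(\sqrt{\bar L(h)}+C\sqrt{d/m}\right)^2.$$

*Step 5: rounding.* Consider the classifiers that equal $1$ exactly on a set $\{p>\tau\}$ or $\{p\ge\tau\}$, with $\tau\in[-1,1]$. These sets form a chain closed under monotone limits. So the class has VC dimension one, and its least error $L_0$ is attained.

Averaging over a uniform $\tau$ shows that $L_0\le L(p)$. The class contains $g_0$, so also $L_0\le L(g_0)$. Whether or not $\bar L(h)\le L(g_0)$, we thus have $\sqrt{L_0}\le\sqrt{\bar L(h)}+C\sqrt{d/m}$. Apply (C) to this class and the seventh block, with $\delta=e^{-d}$. □

**Proof of Theorem 1.** We may assume $m=\lfloor n/8\rfloor\ge1$. For $1\le d\le m$, let $\mathcal H^{(d)}$ consist of the zero function and of all members of the classes $\mathcal H_\gamma$ with $V_\gamma\le d$. Shattering a finite set involves finitely many scales, and the set is then shattered at the smallest of them. So $\mathcal H^{(d)}$ has dimension at most $d$.

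Let $g^{(d)}$ be the classifier that Lemma 5 constructs for $\mathcal H^{(d)}$ from the first $7m$ observations. Let $\hat L_d$ be its empirical error on the next $m$. Define $g_n=g^{(\hat d)}$, where $\hat d$ minimizes $\sqrt{\hat L_d}+\sqrt{d/m}$.

Put $u=V_\gamma+\lceil\log(C_1/\delta)\rceil$, with $C_1$ a large universal constant. If $u>m$ the theorem is trivial. Otherwise, by (A), except with probability $\sum_d2e^{-d-u}\le2e^{-u}$,

$$\left|\sqrt{\hat L_d}-\sqrt{L(g^{(d)})}\right|\le\sqrt{d/m}+\sqrt{u/m}\qquad\text{for all }d.$$

On this event,

$$\sqrt{L(g_n)}\le\sqrt{\hat L_u}+2\sqrt{u/m}\le\sqrt{L(g^{(u)})}+4\sqrt{u/m}.$$

Since $h_{\eta,\gamma}\in\mathcal H^{(u)}$, Lemma 5 bounds the right side by $\sqrt{\bar L(h_{\eta,\gamma})}+C\sqrt{u/m}$, except with probability $Ce^{-u}$. For large enough $C_1$ the total failure probability is at most $\delta$. Squaring finishes the proof. □

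**Proof of Corollary 1.** Let $b=4\gamma L^*/(1-2\gamma)$. By Theorem 1 and (2),

$$L(g_n)-L^*\le b+C\left(\sqrt{(L^*+b)\Delta_\gamma}+\Delta_\gamma\right).$$

For (3), use $\sqrt{b\Delta_\gamma}\le b+\Delta_\gamma$ and choose $\gamma$ to attain the infimum within a factor of two. For the $\gamma$ in (4) we have $b\le\epsilon/2$, and the condition on $n$ makes the remaining terms at most $\epsilon/2$. □

## 5 Proof of Theorem 2

We begin by passing to a dual problem.

**Lemma 6** *There is a random element $W$ of $H$, defined jointly with $\sigma$, such that $f_W=\mathbf E\{\sigma\mid W\}$ has the following properties. First, $f_{W,i}W_i=|f_{W,i}|$ for all $i$. Second, there are extensions $g_h\in[-1,1]^n$ of the $h\in H$ with*

$$\mathbf E\max_h\langle g_h,\sigma\rangle\le a:=\mathbf E\|f_W\|_1.$$

**Proof.** Minimize $2^{-n}\sum_y\phi(y)$ over $\phi:\{-1,1\}^n\to\mathbb R$ and $u_h\in\mathbb R^n$, subject to

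$$\phi(y)\ge\langle u_h,y\rangle\ \text{ for all }h,y,\qquad h_iu_{h,i}\ge1\ \text{ whenever }h_i\ne0.$$

This linear program is feasible and bounded below by zero. Its dual maximizes $\sum\beta_{h,i}$ over $\pi(h,y)\ge0$ and $\beta_{h,i}\ge0$, with $\beta_{h,i}=0$ when $h_i=0$, subject to

$$\sum_h\pi(h,y)=2^{-n},\qquad\sum_y\pi(h,y)y_i=\beta_{h,i}h_i.$$

Let $(W,\sigma)$ have an optimal law $\pi$. The first property holds, and the common value of the two programs is $a$. Obtain $g_h$ by truncating the coordinates of an optimal $u_h$ to $[-1,1]$. By the contraction principle (see [10]), applying a 1-Lipschitz function to each coordinate does not increase $\mathbf E\max_h\langle u_h,\sigma\rangle$. □

It remains to show that $a\le C\sqrt{dn}$. We may assume $a\ge\sqrt{dn}$, and we put $\theta=\sqrt{dn}/a\le1$.

Let $\mathcal E=\{w:\|f_w\|_1\ge a/2\}$ and $a'=\mathbf E\{\|f_W\|_1I_{\mathcal E}(W)\}\in[a/2,a]$. Define a second law for $W$ by

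$$\mathbf Q\{W=w\}=\mathbf P\{W=w\}\,\|f_w\|_1I_{\mathcal E}(w)/a'.$$

Then $\mathbf P\{W=w\}\le2\mathbf Q\{W=w\}$ for $w\in\mathcal E$. Under $\mathbf Q$ and given $W$, let $\zeta,z_1,z_2,\dots$ be independent labeled points, each equal to $(i,W_i)$ with probability $|f_{W,i}|/\|f_W\|_1$. By Lemma 6 their labels are nonzero. Write $\zeta=(\iota,s)$, and let $\mathsf I$ denote mutual information under $\mathbf Q$.

The next lemma says that a vector carrying little information about $W$ cannot predict these labels well, unless $a$ is small. It is a form of the inequality of Russo and Zou [16] and Xu and Raginsky [17].

**Lemma 7** *Under $\mathbf Q$, let $u$ be a random vector with finitely many values, conditionally independent of $\zeta$ given $W$, and satisfying $\|u\|_2^2\le\beta n$. Then*

$$\mathbf E_{\mathbf Q}\{su_\iota\}\le\frac4a\sqrt{\beta n\,(1+\mathsf I(u;W))}.$$

**Proof.** Under $\mathbf P$, generate $u$ from $W$, conditionally independently of $\sigma$, as follows. Use the same conditional law as under $\mathbf Q$ if $W\in\mathcal E$, and put $u=0$ otherwise. Then

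$$a'\,\mathbf E_{\mathbf Q}\{su_\iota\}=\mathbf E\langle u,f_W\rangle=\mathbf E\langle u,\sigma\rangle.$$

Let $\nu$ be the equal mixture of the $\mathbf Q$-law of $u$ and the point mass at $0$. Let $K$ be the mutual information of $u$ and $\sigma$ under $\mathbf P$. By data processing,

$$K\le\mathbf E\,\mathrm{KL}(\mathbf P_{u|W}\,\|\,\nu)\le\log2+2\,\mathsf I(u;W).$$

The variational formula for relative entropy gives $\lambda\mathbf E\langle u,\sigma\rangle\le K+\lambda^2\beta n/2$ for all $\lambda>0$. Hence $\mathbf E\langle u,\sigma\rangle\le\sqrt{2\beta nK}$. Now use $a'\ge a/2$. □

Define

$$J(l)=\mathsf I(\zeta;z_1,\dots,z_l),\qquad\Theta=\max\left(1,\ \sup_{x=1,2,\dots}\frac{J(xd)}{\sqrt x}\right).$$

The function $J$ is nondecreasing, $J(0)=0$, and $J\le\log(2n)$. In particular, $\Theta$ is finite.

A sample of $xd$ labeled points predicts $s$ well, but it may reveal too much about $W$. The key step is to replace it by an artificial sample which predicts almost as well and whose information is controlled by $\Theta$. The pigeonhole argument used for this is familiar from Montanari [14] and Raghavendra and Tan [15].

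**Lemma 8** *Let $x$ be a positive integer. Let $A\subset\{1,\dots,n\}$ be determined by $z_1,\dots,z_{xd}$, with $|A|\le\beta n$ always. Then*

$$\mathbf Q\{\iota\in A\}\le\sqrt\Theta\left(\frac4x+6\theta x^2\sqrt\beta\right).$$

**Proof.** Put $l=xd$ and $Z=(z_1,\dots,z_l)$. On any $l+1$ points, the zero-free patterns of $H$ have VC dimension at most $d$. The labels of $(Z,\zeta)$ form such a pattern. Consider the one-inclusion rule given by (B), averaged over orderings; see [7, 2]. By exchangeability, it turns $Z$ into a vector $v\in[-1,1]^n$ with $\mathbf E_{\mathbf Q}(1-sv_\iota)\le2d/(l+1)$. Put $u(Z)_i=v_iI_A(i)$. Then $\|u(Z)\|_2^2\le\beta n$, and

$$\mathbf Q\{\iota\in A\}\le\mathbf E_{\mathbf Q}\{s\,u(Z)_\iota\}+2/x.\tag{10}$$

The increments $J((j+1)l)-J(jl)$, for $0\le j<x^5$, add up to $J(x^6d)\le\Theta x^3$. Choose a $j$ whose increment is at most $\Theta/x^2$, and put $Z'=(z_{l+1},\dots,z_{l+jl})$. Exchangeability and the chain rule give

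$$\mathsf I(Z;\zeta\mid Z')=J((j+1)l)-J(jl)\le\Theta/x^2,\tag{11}$$

$$\mathsf I(Z;Z')=\sum_{t=1}^l\mathsf I(z_t;Z'\mid z_1,\dots,z_{t-1})\le l\,J(x^6d)\le d\Theta x^4.\tag{12}$$

Draw $\tilde Z$ from the conditional law of $Z$ given $Z'$, independently of $(W,\zeta)$ given $Z'$. The relative entropy of the law of $(Z',Z,\zeta)$ with respect to that of $(Z',\tilde Z,\zeta)$ is exactly $\mathsf I(Z;\zeta\mid Z')$. By Pinsker's inequality and (11),

$$\mathbf E_{\mathbf Q}\{s\,u(Z)_\iota\}\le\mathbf E_{\mathbf Q}\{s\,u(\tilde Z)_\iota\}+\sqrt{2\Theta}/x.\tag{13}$$

Given $W$, the sample $\tilde Z$ is independent of $\zeta$. By data processing,

$$\mathsf I(u(\tilde Z);W)\le\mathsf I(\tilde Z;Z')=\mathsf I(Z;Z').$$

Lemma 7 and (12) therefore give

$$\mathbf E_{\mathbf Q}\{s\,u(\tilde Z)_\iota\}\le\frac4a\sqrt{2\beta nd\Theta x^4}\le6\theta x^2\sqrt{\beta\Theta}.$$

Combine this with (10) and (13), and use $\Theta\ge1$. □

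**Proof of Theorem 2.** We first show that Lemma 8 forces $\Theta$ to be bounded. Fix a positive integer $x$. For $t\ge0$, let

$$p(i)=\mathbf Q\{\iota=i\mid z_1,\dots,z_{xd}\},\qquad A_t=\{i:np(i)>e^t\}.$$

Then $|A_t|\le e^{-t}n$. The entropy of $\zeta$ is at most $\log(2n)$, and its conditional entropy is at least that of $\iota$. Hence

$$J(xd)\le\log2+\mathbf E_{\mathbf Q}\log(np(\iota))\le\log2+\int_0^\infty\mathbf Q\{\iota\in A_t\}\,dt.$$

For $t\ge6\log x$, put $x'=\lceil e^{t/6}\rceil$, so that $x\le x'\le2e^{t/6}$. The set $A_t$ is determined by the first $x'd$ labeled points. Lemma 8 with $x'$ and $\beta=e^{-t}$, together with $\theta\le1$, gives

$$\mathbf Q\{\iota\in A_t\}\le\sqrt\Theta\left(4e^{-t/6}+24e^{t/3}e^{-t/2}\right)=28\sqrt\Theta\,e^{-t/6}.$$

It follows that

$$J(xd)\le\log2+6\log x+168\sqrt\Theta.$$

Since $\log2+6\log x\le6\sqrt x$, dividing by $\sqrt x$ and taking the supremum yields $\Theta\le174\sqrt\Theta$. As $\Theta$ is finite, $\sqrt\Theta\le174$.

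Finally, apply Lemma 8 with $A=\{1,\dots,n\}$, $\beta=1$ and $x=1392$. It gives $1\le\frac12+1044\,\theta x^2$, that is,

$$a\le2088\cdot1392^2\sqrt{dn}.$$

The theorem follows from Lemma 6. □

## 6 Proof of Theorem 3

For the upper bound, fix $\gamma$. If $V_\gamma\ge1$, integrate the tail bound (3). If $V_\gamma=0$, then no point receives both signs from $\mathcal H_\gamma$. A single classifier then completes every member of $\mathcal H_\gamma$, and (2) bounds its excess error. Also $R_n(\mathcal F,L)\le1$.

The lower bound is the usual hypercube argument; compare Devroye and Lugosi [4]. Assume $\Phi>0$, and put

$$t=\Phi/16,\qquad\gamma=\frac t{L+2t},\qquad w=\min(1,2L+4t).$$

Then $\gamma L/(1-2\gamma)=t$ and $t\le w\gamma\le2t$. The definition of $\Phi$ gives $\sqrt{LV_\gamma/n}+V_\gamma/n\ge15t$. So either $V_\gamma/n\ge8t$ or $LV_\gamma/n\ge49t^2$. In both cases $V_\gamma\ge16nt\gamma$. Choose points $x_1,\dots,x_j$ shattered by $\mathcal H_\gamma$, with $j\ge16nt\gamma$.

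Consider the vectors $(\eta(x_i)-1/2)_{i\le j}$ of the $2^j$ shattering functions. For every $c\in\mathbb R^j$, one of them has inner product at least $\gamma\|c\|_1$ with $c$. By separation, their convex hull contains $[-\gamma,\gamma]^j$. Since $\mathcal F$ is convex, for each $y\in\{-1,1\}^j$ there is an $\eta_y\in\mathcal F$ with $\eta_y(x_i)=1/2+\gamma y_i$ for all $i$.

Give each $x_i$ mass $w/j$, and put the remaining mass at $x_0$. If $L=1/2$, then $w=1$ and $x_0$ is not needed. Under each $\eta_y$ the Bayes risk is $w(1/2-\gamma)\le L$.

If $y$ and $y'$ differ in one coordinate, the Hellinger affinity of the corresponding laws of one observation is

$$1-\frac wj\left(1-\sqrt{1-4\gamma^2}\right)\ge1-\frac{4w\gamma^2}j\ge1-\frac1{2n}.$$

For $n$ observations the affinity is therefore at least $1/2$. The two error probabilities of any test add up to at least half the squared affinity, hence to at least $1/8$.

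Thus, for uniformly random $y$, any rule has $g_n(x_i)\ne y_i$ with probability at least $1/16$. Each such mistake adds $2\gamma w/j$ to the excess error. Therefore

$$R_n(\mathcal F,L)\ge\frac{w\gamma}8\ge\frac t8=\frac\Phi{128}.\qquad\square$$
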